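# Complexity Jumps at Three, Four and Five Agents in Justification Logic with Interacting Justifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achilleos introduced a family of justification logics whose agents can convert and verify each other's justifications. All of these logics have been stated to have exponential models and a satisfiability problem in NEXP, and a four-agent member is known to be NEXP-hard. We show that the truth depends on the number of agents. Constant specifications are assumed to be schematic and in P, and for lower bounds also axiomatically appropriate.

Every logic of at most three agents does have exponential models, and one of them is NEXP-complete. Every four-agent logic is in EXPSPACE, and one of them is EXPSPACE-complete and needs doubly exponential models. Some five-agent logic is 2EXP-complete. Thus the small model property stated for the family is false, and so is the general NEXP bound, unless NEXP = 2EXP.

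## 1 Introduction

Justification Logic replaces the modal assertion that $\phi$ is believed by the assertion $t{:}\phi$ that $t$ is a reason for $\phi$. It began with Artemov's Logic of Proofs [5], whose satisfiability problem Kuznets placed in $\Sigma_2^p$ [9]. Yavorskaya [10] studied two agents whose justifications interact. Achilleos [1] extended her systems to a family $(J^n_{D,F,V,C})_{\mathcal{CS}}$ with $n$ agents, where those in $D$ are consistent, those in $F$ are factive, and the relations $V$ and $C$ describe verification and conversion.

Complexity in this family grows with the number of agents. Two agents reach PSPACE [1,2], three can be EXP-complete [1], and four can be NEXP-hard [3]. The growth was believed to stop there. According to [1, Section 2] and [3, Proposition 1 and Corollary 1], every satisfiable $\phi$ has a model of at most $2^{|\phi|}$ worlds, and therefore satisfiability is always in NEXP.

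We determine the exact worst case for three and for four agents, and show that a fifth agent causes another jump. Under the assumptions in the abstract, the results are these, where $\mathcal J_k$ has $k$ agents.

| Logics | Upper bound for all of them | A complete member |
|---|---|---|
| $n\le 3$, or at most one agent in $D$ | NEXP | $\mathcal J_3$ |
| $n\le 4$ | EXPSPACE | $\mathcal J_4$ |
| at most two agents in $D$ | 2EXP | $\mathcal J_5$ |

Unconditionally, three is the largest number of agents for which every logic has exponential models. We do not determine the worst case over all five-agent logics.

Several tools come from earlier work. Tableaux indexed by strings of agents, and clusters, are from [1]. Describing accessibility by formal languages is standard for grammar logics [7]. The use of Verification to accumulate evidence along a path is the idea behind the NEXP lower bound of [3], which our results leave intact. We make this memory depend on the branch and let it expire, and we prove that fewer agents cannot exploit these effects.

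Section 2 gives the definitions. Section 3 develops a tableau and proves the upper bounds. Section 4 constructs the three logics.

## 2 Multiagent Justification Logic with Interactions

### 2.1 Syntax

Terms are built from constants and variables by $\cdot$, $+$ and $!$. Formulas are built from propositional variables and $\bot$ by $\to$ and $t{:}_i$, where $i\in[n]$. Given $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$, the logic has modus ponens, finitely many schemes for classical logic, and the following axioms.

- **Application:** $s{:}_i(\phi\to\psi)\to(t{:}_i\phi\to[s\cdot t]{:}_i\psi)$.
- **Sum:** $s{:}_i\phi\to[s+t]{:}_i\phi$ and $s{:}_i\phi\to[t+s]{:}_i\phi$.
- **Factivity:** $t{:}_i\phi\to\phi$ for $i\in F$.
- **Consistency:** $t{:}_i\bot\to\bot$ for $i\in D$.
- **Verification:** $t{:}_i\phi\to{!t}{:}_j\,t{:}_i\phi$ for $iVj$.
- **Conversion:** $t{:}_i\phi\to t{:}_j\phi$ for $iCj$.

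A constant specification $\mathcal{CS}$ is a set of formulas $c{:}_iA$, with $c$ a constant and $A$ an axiom. The logic also contains $cl(\mathcal{CS})$, the closure of $\mathcal{CS}$ under passing from $t{:}_i\phi$ to ${!t}{:}_j\,t{:}_i\phi$ for any $j$.

Throughout, $\mathcal{CS}$ is in P and *schematic*: each constant justifies, for each agent, a union of axiom schemes. In Section 4 it is also *axiomatically appropriate*: every axiom is justified for every agent. The logic is fixed, and only the formula is input.

### 2.2 Semantics

A model consists of a nonempty set $W$ of worlds, relations $R_i$, a valuation, and evidence sets $\mathcal A_i(t,\phi)\subseteq W$. The relation $R_i$ is reflexive for $i\in F$ and serial for $i\in D$. Furthermore:

- $\mathcal A_i(s,\phi\to\psi)\cap\mathcal A_i(t,\phi)\subseteq\mathcal A_i(s\cdot t,\psi)$ and $\mathcal A_i(s,\phi)\cup\mathcal A_i(t,\phi)\subseteq\mathcal A_i(s+t,\phi)$;
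- $\mathcal A_i(t,\phi)=W$ if $t{:}_i\phi\in cl(\mathcal{CS})$;
- if $iCj$, then $R_j\subseteq R_i$ and $\mathcal A_i(t,\phi)\subseteq\mathcal A_j(t,\phi)$;
- if $iVj$, then $wR_jw'R_iw''$ implies $wR_iw''$, and $\mathcal A_i(t,\phi)$ is closed under $R_j$-successors and contained in $\mathcal A_j(!t,t{:}_i\phi)$.

The formula $t{:}_i\phi$ holds at $w$ if $w\in\mathcal A_i(t,\phi)$ and $\phi$ holds at all $R_i$-successors of $w$. The logic is sound for these models, and satisfiability refers to them, as in [1].

Agents on a common $C$-cycle have the same relation and the same evidence in every model. We regard them as one agent with several names, the names mattering only inside formulas. So we may assume that $C$ has no cycles or loops.

### 2.3 A Finite $*$-calculus

Fix an input $\phi$, and let $d$ be the nesting depth of the operators $t{:}_i$ in it. *Exponential* means $2^{\mathrm{poly}(|\phi|)}$.

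For each term $s$ occurring in $\phi$, subterms included, we define a family $B_s$ of nonempty sets of formulas. It contains $\{\psi\}$ for every subformula $\psi$ of $\phi$, and also:

- the set of instances of each axiom scheme, if $s$ is a constant;
- each nonempty $X\cdot Y=\{\chi\mid \psi\to\chi\in X\text{ for some }\psi\in Y\}$ with $X\in B_t$, $Y\in B_{t'}$, if $s=t\cdot t'$;
- the members of $B_t\cup B_{t'}$, if $s=t+t'$;
- each $t{:}_iX=\{t{:}_i\psi\mid\psi\in X\}$ with $X\in B_t$, if $s={!t}$.

Each $B_s$ has exponentially many members. Each member is the set of instances of one scheme, computed by unification as in [8,9].

A *fact* is a subformula of $\phi$, a *level* $\ell\in\{0,\dots,d\}$, or an *$i$-expression* $*_i(s,X)$ with $X\in B_s$. The subformulas, the levels, and the expressions $*_i(s,\{\psi\})$ for subformulas $\psi$ are *basic*. There are exponentially many facts, but only polynomially many basic ones.

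A set of facts is *closed* if it contains $*_i(s,X)$ whenever $s{:}_iX\subseteq cl(\mathcal{CS})$, and obeys the following rules whenever the conclusion is a fact.

- From $s{:}_i\psi$ infer $*_i(s,\{\psi\})$. Also infer $\psi$ if $i$ is *reflexive*, meaning that $iC^*j$ for some $j\in F$.
- From $*_i(s,X)$ and $*_i(t,Y)$ infer $*_i(s\cdot t,X\cdot Y)$.
- From $*_i(s,X)$ infer $*_i(s+t,X)$ and $*_i(t+s,X)$.
- From $*_i(s,X)$ infer $*_j(s,X)$ if $iCj$, and $*_j(!s,s{:}_iX)$ if $iVj$.

Closures are computable in exponential time. A closed set $\theta$ is *coherent* if $\bot\notin\theta$ and, for subformulas of $\phi$:

- $\psi\to\chi\in\theta$ iff $\psi\notin\theta$ or $\chi\in\theta$;
- $s{:}_i\psi\in\theta$ whenever $*_i(s,X)\in\theta$ for some $X\ni\psi$.

The *request* $req_j(\theta)$ consists of every $\psi$ with some $s{:}_j\psi\in\theta$, every level $\ell+1\le d$ with $\ell\in\theta$, and all $k$-expressions of $\theta$ with $kVj$.

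## 3 Tableaux

### 3.1 The Agents and their Languages

The pairs in $V\cup C$ are the *edges* of a graph on the agents. Let $C'$ be $C$ together with the $V$-edges that leave reflexive agents. In every model, $iC'j$ implies $R_j\subseteq R_i$.

A *letter* is a non-reflexive agent in $D$ with no $C$-path to another member of $D$. The set of letters is $\Sigma$. An agent $i$ is *live* if $iC'^*x$ for some letter $x$. Every agent in $D$ is live or reflexive, and all edges from letters to live agents are $V$-edges.

A *component* is a strongly connected component of the graph on the live agents. For a component $K$, let $N(K)$ be the set of live targets of edges from $K$. A letter is *cyclic* if it lies on a cycle of live agents, possibly a loop. Let $V^+$ be $V$ together with all pairs $(x,j)$ where $x$ is a cyclic letter in a component $K$ and $j\in N(K)$.

Let $(L_i)_{i\in[n]}$ be the least family of subsets of $\Sigma^+$ such that
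$$x\in L_x\ \ (x\in\Sigma),\qquad L_j\subseteq L_i\ \ (iC'j),\qquad L_jL_i\subseteq L_i\ \ (iV^+j).$$
Define $L_i^0$ in the same way with $V$ in place of $V^+$. Put
$$P_i=\Big(\bigcup_{iV^+j}L_j\Big)^*,\qquad Q_i=\Big(\bigcup_{iVj}L_j\Big)^*.$$
These two languages agree unless $i$ is a letter. For a letter $x$ we have $L_x=P_x\,x$. For any other agent,
$$L_i=\bigcup_{iCj}P_iL_j,\quad\text{together with }P_i\setminus\{\varepsilon\}\text{ if $i$ is reflexive.}\tag{1}$$

By induction on their generation, the languages $L_i$, and likewise the $L_i^0$, are closed under:

- **(S)** taking nonempty suffixes;
- **(R)** replacing an occurrence of a letter $x$ by a word of $L_x$ (of $L_x^0$, respectively);
- **(D)** doubling a letter in any position but the last.

For (D), if the letter $y$ ends the first factor of a word in $L_jL_i$, then $y\in L_j$ by (S), and $L_jL_jL_i\subseteq L_i$. Note also that if $x$ occurs in a word of $L_i$, then there is a path of live agents from $i$ to $x$.

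**Lemma 1.** *Let $x$ be a cyclic letter with component $K$, and let $Z=(K\cap\Sigma)\cup\bigcup_{j\in N(K)\setminus K}L_j$. Then $L_x=Z^*x$. If $k\in K$, every factor ending in $x$ of a word of $L_k$ belongs to $L_x$.*

*Proof.* By induction, $L_k\subseteq Z^*$ for all $k\in K$. Since $K\subseteq N(K)$, we also have $Z\subseteq P_x$, so $P_x=Z^*$. The letter $x$ occurs in no word of $L_j$ with $j\in N(K)\setminus K$. Hence each occurrence of $x$ in a word of $Z^*$ ends a prefix in $Z^*x$. Apply (S). ∎

A letter $x$ is *total for* $\Delta\subseteq\Sigma$ if $\Delta^*x\subseteq L_x$. For example, a cyclic letter of $K$ is total for $N(K)\cap\Sigma$. A *block* of a word is a maximal run of one letter.

**Lemma 2.** *Let $\Delta=\{a,b\}$ consist of two letters.*

1. *If $ba^r\in P_i$ with $r\ge1$, then $\Delta^*a^r\subseteq P_i$. Moreover $ba\in P_k$, either for $k=i$ or for some $k$ with $a\in L_k$.*
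2. *If some $L_i$ contains a word over $\Delta$ with more than $n+1$ blocks, then there is an agent $g$ such that $L_g\cap\Delta\ne\emptyset$ and $P_g$ contains $ab$ or $ba$. A letter of $\Delta$ that equals $g$ or has an edge to $g$ is total for $\Delta$.*

*Proof.* 1. We use induction on $r$. By (S), $a\in P_i$. If $ba\in P_i$, then $b^*a\subseteq P_i$, either because $b\in P_i$ or by (D). Hence $\Delta^*a\subseteq P_i$.

Otherwise the first factor of $ba^r$ is some $ba^q\in L_j$ with $iV^+j$ and $q\ge2$. It splits as $(ba^p)a^{q-p}\in L_{j'}L_k$, where $jC'^*kV^+j'$ and $p<q$. Then $a\in L_k$. We have $p\ge1$, since $p=0$ would give $ba\in L_k\subseteq P_i$. The induction hypothesis for $ba^p\in P_k$ gives the second assertion, and gives $\Delta^*a^q\subseteq P_kL_k\subseteq L_j$. The first assertion follows.

2\. By (1), the word is a concatenation of at most one letter and of words from $P_k$, for at most $n$ agents $k$. Each such $L_k$ contains the last letter of the word. One of these words uses both letters, so it has a suffix $ba^r$ or $ab^r$, and part 1 gives $g$.

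Now $abab$ or $baba$ is in $P_g$, so $ba$ is a factor of a word of $L_g$. If $a=g$ or $a$ has an edge to $g$, then $a$ is cyclic and shares a component with $g$. By Lemma 1, $ba\in L_a=Z^*a$. Thus $a,b\in Z$ and $a$ is total. The case of $b$ is symmetric. ∎

**Proposition 3.** *If $|\Sigma|\le2$ or $n\le4$, then every $L_i$ is regular.*

*Proof.* Let $|\Sigma|\le2$. For each letter $a$, the set $P_i\cap a^*$ is $\{\varepsilon\}$ or $a^*$. Every other word of $P_i$ ending in $a$ has a suffix $ba^r\in P_i$. By Lemma 2, the least such $r$ gives a subset $\Sigma^*a^r$ of $P_i$ containing all these words. So $P_i$ is regular, and so is $L_i$ by (1).

Otherwise at most one agent $h$ is not a letter. Treat the components from the sinks upwards. For letters, use Lemma 1 or $L_x=P_x\,x$. For $h$, let $U$ and $Y$ be the unions of the languages of its $V$-successors and of its $C'$-successors, omitting $h$ itself. Then $L_h=(U\cup Y)^*Y$ if $hVh$, and $L_h=U^*Y$ otherwise. ∎

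### 3.2 The Tableau Procedure

A *certificate* is a rooted set of vertices $w$, each with a successor $w\cdot x$ for every letter $x$ and a closed label $\lambda(w)$. We require that:

- the label of the root contains $\phi$ and level $0$;
- $req_j(\lambda(w))\subseteq\lambda(w\cdot v)$ for all $v\in L_j$;
- every label that contains a level is coherent.

**Lemma 4.** *The vertices of a certificate carry a model of $\phi$.*

*Proof.* Let $R_i=\{(w,w\cdot v)\mid v\in L_i\}$, adding the identity if $i$ is reflexive. The frame conditions follow from the definitions of $L_i$ and $C'$. Read the valuation from the labels. If $s$ occurs in $\phi$, put $w\in\mathcal A_i(s,\psi)$ iff $*_i(s,X)\in\lambda(w)$ for some $X\ni\psi$. For all other terms put $\mathcal A_i(s,\psi)=W$. The closure rules and the requests give the conditions on evidence.

If $\ell\in\lambda(w)$, then a subformula of depth at most $d-\ell$ holds at $w$ iff it is in $\lambda(w)$. This is proved by induction. If $s{:}_i\psi\in\lambda(w)$, the evidence is present. Each $R_i$-successor receives $\psi$ and level $\ell+1$, or is $w$ itself and contains $\psi$ by closure. Conversely, if $s{:}_i\psi$ holds, then its evidence and coherence put it in $\lambda(w)$. The other cases are immediate. ∎

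A *tableau* labels the *nodes* $u\in\Sigma^*$ from the root downwards. The label $\lambda(u)$ is the closure of:

- $\phi$ and level $0$, if $u=\varepsilon$;
- all $req_j(\lambda(u'))$ with $u\in u'L_j$;
- a freely chosen set of subformulas, allowed only if the previous items supply a level.

A node with a level is *active*. The tableau is *accepting* if all active nodes have coherent labels.

**Proposition 5.** *The formula $\phi$ is satisfiable iff it has an accepting tableau.*

*Proof.* An accepting tableau is a certificate. Conversely, take a model and worlds $w_u$ such that $\phi$ holds at $w_\varepsilon$ and $w_uR_xw_{ux}$ for all letters $x$. Then $w_uR_iw_{uv}$ for $v\in L_i^0$. We must pass from $L_i^0$ to $L_i$.

Let $x$ be a cyclic letter with component $K$, and let $U_x=\bigcup_{j\in N(K)}L_j^0$. We claim that every word of $U_x^*$ is a proper prefix of a word of $L_x^0$. Along an edge from $i$ to $j$ between live agents, every word of $L^0_j$ is a prefix of a word of $L^0_i$. So all $L_k^0$ with $k\in K$ have the same proper prefixes. Since $C$ is acyclic, each $j\in N(K)$ satisfies $kVj'C^*j$ for some $k\in K$ and some $j'$. Then $L_j^0L_k^0\subseteq L_k^0$. So this set of prefixes is closed under prepending words of $U_x$, which proves the claim.

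Define $f:\Sigma^*\to\Sigma^*$ by $f(\varepsilon)=\varepsilon$, and $f(ux)=f(u)x$ if $x$ is not cyclic. If $x$ is cyclic, take the longest suffix $z$ of $f(u)$ in $U_x^*$, choose a nonempty $z'$ with $zz'\in L_x^0$, and put $f(ux)=f(u)z'$.

Then $v\in L_i$ implies $f(uv)\in f(u)L_i^0$, by induction. The only nontrivial case is $v=v'x\in P_x\,x$ with $i=x$ cyclic. There the image of $v'$ is in $U_x^*$, so it is a suffix of $z$, and (S) applies.

At each active node $u$, choose the subformulas true at $w_{f(u)}$. Read $*_i(s,X)$ as asserting all of $s{:}_iX$. By soundness and induction, every formula and expression in $\lambda(u)$ is true at $w_{f(u)}$. Hence the tableau is accepting. ∎

For the rest of Section 3, the $L_i$ are regular. For a node $u$ and a word $v$, let $In(u,v)$ be the closure of all $req_j(\lambda(u'))$ such that $u'$ is a proper ancestor of $u$ and $uv\in u'L_j$. The *profile* $\sigma_u$ is the following function. We put $\sigma_u(\varepsilon)=\lambda(u)$. For $v\neq\varepsilon$, $\sigma_u(v)$ is the closure of $In(u,v)$ and all $req_j(\lambda(u))$ with $v\in L_j$.

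These sets depend only on the class of $v$ in a fixed finite congruence recognizing the $L_i$ and $\{\varepsilon\}$. So a profile has an exponential description. Moreover, $\sigma_{ux}$ is computable in exponential time from $\sigma_u$, $x$ and the choice at $ux$.

This gives a game on profiles. *Builder* makes the choice at the root. Then *Spoiler* repeatedly picks a letter, and Builder makes the choice at that child. Spoiler wins when an active label is not coherent. Accepting tableaux correspond to Builder's winning strategies. Since a safety game is solvable in time polynomial in its size, we obtain:

**Corollary 6.** *If $|D|\le2$, satisfiability is in 2EXP.*

The next two lemmas limit the number of profiles. They hold in every tableau, accepting or not, with bounds independent of the tableau.

**Lemma 7.** *Nodes $u_1,u_2,\dots$ that end in $x$ and satisfy $u_{t+1}\in u_tL_x^+$ have only exponentially many profiles.*

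*Proof.* For $v\ne\varepsilon$, (D) and (R) give $In(u_t,v)\subseteq In(u_{t+1},v)$.

By (S), a node ending in $x$ receives $k$-expressions through requests only if $kVj$ and $x\in L_j$ for some $j$. In that case $L_x\subseteq L_j$, so the $k$-expressions at $u_t$ increase with $t$. The label $\lambda(u_t)$ is the closure of these expressions and of its formulas and levels.

Thus the profile is determined by polynomially many bits together with sets that can increase only exponentially often. ∎

Call a letter $x$ *shallow* if at most one other agent has a path to $x$, and $x$ has no edge to that agent.

**Lemma 8.** *The nodes ending in a shallow letter $x$ have only exponentially many profiles.*

*Proof.* Let $u$ end in $x$. It suffices to show that each $In(u,v)$ is the closure of its basic facts. Let $h$ be the other agent, if there is one. The expressions requested in $In(u,v)$ belong to agents with a path to $x$, hence to $h$ or $x$.

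No other agent has an edge to $h$, and a request carries either all $h$-expressions of a node or none. By induction on nodes, the $h$-expressions of each node follow from its basic $h$-expressions. This settles the requested $h$-expressions.

Suppose that $x$-expressions are requested from $u'$. Since $x$ has no edge to $h$, we have $xVx$ and $uv\in u'L_x$. There are two cases.

*Either $hVx$, or both $hCx$ and $hVh$.* Then $hVj$ for some $j$ with $L_x\subseteq L_j$. The $x$-expressions at $u'$ follow from its basic $x$-expressions and from the $h$-expressions at the nodes $u''$ with $u'\in u''Q_x$. Since $uv\in u''Q_xL_x\subseteq u''L_j$, those $h$-expressions are requested as well.

*Otherwise.* Now $h$, if present, affects $x$ only by Conversion. It derives its expressions from basic ones and from $cl(\mathcal{CS})$ by Application and Sum alone, and $x$ can repeat these steps after Conversion. So, by induction on nodes, the $x$-expressions of each node follow from its basic $x$-expressions. ∎

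### 3.3 An Improved Tableau for Three Agents

Call $u'$ an *$x$-successor* of $u$ if $\sigma_u(xv)\subseteq\sigma_{u'}(v)$ for all $v$. This depends only on the two profiles, and by (R) it holds whenever $u'\in uL_x$. A set of nodes is *$\Delta$-closed* if each member has an $x$-successor in the set for every $x\in\Delta$.

In an accepting tableau, a $\Sigma$-closed set containing the root is a certificate. Indeed, after choosing successors, induction on $v$ gives $\sigma_u(v)\subseteq\lambda(u\cdot v)$.

The *$y$-ray* of $u$ is $\{uy,\dots,uy^r\}$, where $r$ is least such that $uy^{r+1}$ repeats the profile of one of these nodes. It is $\{y\}$-closed, and it has exponential size by Lemma 7. The next lemma adapts the cluster construction of [1].

**Lemma 9.** *If at most one letter of $\Delta$ is not total for $\Delta$, then every node lies in a $\Delta$-closed set of exponential size.*

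*Proof.* Given $u$, choose $z\in u\Delta^*$ so that the set of profiles occurring in $z\Delta^*$ is minimal. The same profiles then occur in $z'\Delta^*$ for every $z'\in z\Delta^*$. So some finite $\Delta$-path from $u$ through $z$ visits all of them. Let it end at $z''$.

For each total $x\in\Delta$, the node $z''x$ is an $x$-successor of every node on this path. Hence it is an $x$-successor of $u$ and of every node in $z\Delta^*$. Call these nodes $z''x$ the cluster of $u$.

Let $y$ be the exceptional letter, and omit the rays if there is none. Take the given node and its $y$-ray, the cluster of each of these nodes, and the $y$-rays of all cluster nodes. This set is $\Delta$-closed. ∎

**Theorem 10.** *If $n\le3$ or $|D|\le1$, then every satisfiable formula has a model of exponential size, and satisfiability is in NEXP.*

*Proof.* A certificate of exponential size can be guessed and checked in exponential time. So it suffices to extract one from an accepting tableau.

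Let $\Delta$ be the set of letters that are not shallow. Call the logic *easy* if Lemma 9 applies to $\Delta$. In that case take the root, and one node for each profile of a node ending in a shallow letter. Add a $\Delta$-closed set around each of these nodes. The union is $\Sigma$-closed, and it is exponential by Lemmas 8 and 9.

A logic with $|\Sigma|\le1$ is easy. For the remaining cases assume $n=3$, adding an isolated agent if necessary.

Observe that the logic is easy if two letters $a,b$ have no edge to the third agent $c$. Indeed, $c$ is then shallow if it is a letter. If $aVb$ and $bVa$, both letters are total for $\{a,b\}$. Otherwise one of them receives no edge from the other, and it is shallow.

Let $|\Sigma|=3$. If some letter receives no edge from the other two, the observation applies. Otherwise some component $K$ has at least two letters and $N(K)=\Sigma$. Those letters are total for $\Sigma$, so the logic is easy.

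Let $|\Sigma|=2$, and suppose that some word of some $L_i$ has more than four blocks. Take $g$ from Lemma 2. Either a letter is total for $\Sigma$, or the observation applies with $c=g$. Again the logic is easy.

In the remaining case, every active node has at most $4d$ blocks. Start with the root and its two rays. To each node of a ray attach its ray for the other letter, as long as the resulting nodes have at most $4d$ blocks. This gives exponentially many nodes.

Send all missing successors to a new vertex that is its own successor, and whose label and profile values consist of all facts except the levels. No level is requested at a node with more than $4d$ blocks, so these edges satisfy the successor condition. We obtain a certificate. ∎

### 3.4 An Improved Procedure for Four Agents

With four agents a certificate may have to be doubly exponential. We show that profiles nevertheless repeat early along each path.

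**Lemma 11.** *Let $n\le4$. There is an exponential $M$ such that, in any tableau, every path with $M$ active nodes contains two nodes with the same profile and an active node between them.*

*Proof.* Assume $n=4$, and let $H$ be a sufficiently large exponential.

*Step 1: a uniform segment.* A node with level $\ell+1$ lies in $uL_j$ for some $j$ and some $u$ with level $\ell$. So for $M>(d+1)(4H^4)^d$, there are a node $q$ and an agent $e$ such that $H^4$ active nodes of the path lie in $qL_e$. They cut the path after $q$ into $H^4$ pieces.

Group the pieces into $H$ equal runs. If one run misses a letter used by another, keep only that run and repeat. As there are at most four letters, we obtain a *segment* of $H$ consecutive *sections*, each ending at an active node and each using exactly the same set $\Delta$ of letters. By (S), the segment spells a word of $L_e$. It suffices to find three nodes in different sections with the same profile.

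*Step 2: reduction to two letters.* By Lemma 8 we are done if some $x\in\Delta$ is shallow. By Lemma 7 we are done if, for some $x\in\Delta$, the words leading from each node of the segment ending in $x$ to the next such node lie in $L_x$. This covers $|\Delta|=1$, and it covers letters that are total for $\Delta$. By Lemma 1 it also covers letters in the component of $e$. (If $x=e$, then $x$ is cyclic, because it occurs twice in a word of $L_x$.)

Assume that none of this happens. Then $e\notin\Delta$, and no letter of $\Delta$ has an edge to $e$. If $|\Delta|=3$, then either some letter of $\Delta$ receives no edge from the other two and is shallow, or two letters are total for $\Delta$, as in Theorem 10. So $\Delta=\{a,b\}$. By (D) and our assumption, $ba\notin L_a$ and $ab\notin L_b$. In particular there is no edge between $a$ and $b$.

Take $g$ from Lemma 2. It is not a letter, and it receives no edge from $a$ or $b$. Let $m$ be the fourth agent. Since neither $a$ nor $b$ is shallow, $m$ has paths to both.

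If $m$ is live, then $a$ has no edge to $m$. Otherwise a shortest path from $m$ to $b$ would enter $b$ from $m$ or $g$, that agent would be in the component of $a$, and $a$ would be total for $\Delta$. The same holds for $b$. Whether or not $m$ is live, it follows that $L_a,Q_a\subseteq a^*$ and $L_b,Q_b\subseteq b^*$.

*Step 3: the fourth agent.* Say that $k$ *keeps* $y\in\Delta$ if $\Delta^*y\subseteq Q_k$, and that $k$ *drops* $y$ if $y$ occurs in no word of $Q_k$. As in Lemma 2, $ba\in Q_k$ implies that $k$ keeps $a$, and symmetrically. Thus $g$ keeps a letter, $a$ drops $b$, and $b$ drops $a$. We claim that, after possibly exchanging $a$ and $b$,
$$m\text{ keeps }a,\quad\text{or}\quad m\text{ is live and drops }a.\tag{2}$$

First we show that $m$ keeps a letter if $L_g\subseteq Q_m$. By symmetry let $ba\in P_g$. If $b\in L_g$, then $bab\in L_g$, so $ab\in Q_m$. Otherwise $a\in L_g\subseteq Q_m$, and some $k$ has $b\in P_k$ and $a\in L_k$. To see this, take $k=g$ if $b\in P_g$, and otherwise split the factor $ba\in L_j$. Then $ba\in L_k$, so $k$ is not a letter. Hence $k\in\{g,m\}$, and in both cases $ba\in Q_m$.

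Now suppose that $m$ keeps no letter. Then $L_g\not\subseteq Q_m$ and $\Delta\not\subseteq Q_m$. So $mVg$ fails, and if $mVm$, then $m$ has no edge to $g$ at all. If $m$ were not live, its paths to $a$ and $b$ would force $mVa$ and $mVb$. So $m$ is live.

If $y\in\Delta$ occurs in a word of $Q_m$, then either $mVy$, or both $mVm$ and $mCy$. In both cases $y\in Q_m$. Therefore $m$ drops one of the two letters, which proves (2).

*Step 4: counting profiles.* Let $k$ keep a letter. At a node of the segment ending in a letter that $k$ keeps, the $k$-expressions include those of all earlier nodes of the segment. These sets can increase only exponentially often. So we may pass to a subsegment, still with as large an exponential number of sections as we need, on which they equal a fixed set $E_k$, for each such $k$. At a node ending in a letter $y\in\Delta$ that $k$ does not keep, no $k$-expression arrives by request, since $y\in Q_k$ would give $\Delta\subseteq Q_k$.

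Consider nodes $p$ and $u=pb$ of the subsegment, where $p$ ends in $a$. Every two consecutive sections contain such a pair. At $p$, each agent $k\ne a$ either has exactly $E_k$ or receives no expressions by request. By (2), $a$ has no edge to another agent, except possibly to $m$ when $m$ has exactly $E_m$. Hence the formulas at $p$ determine all expressions at $p$ of agents other than $a$.

Now consider the requests that enter $In(u,v)$.

- Formulas and levels amount to polynomially many bits for each class of $v$.
- Requests from nodes before the subsegment are determined by the class of $v$ and the class of the word from the start of the subsegment to $u$.
- Nodes of the subsegment contribute no $a$-expressions, since $a$ drops $b$.
- If $k$ drops $a$, then $p$ is the only node of the subsegment that can contribute $k$-expressions.
- Suppose $k$ keeps a letter. By (S), the subsegment contributes $k$-expressions only if $bv\in L_j$ for some $j$ with $kVj$. In that case $\sigma_u(v)$ contains the $k$-expressions of both $p$ and $u$. So it contains $E_k$, which includes all these contributions.

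Therefore, on the subsegment, $\sigma_u$ is determined by polynomially many bits. For large $H$, three such nodes in different sections share a profile. ∎

**Theorem 12.** *If $n\le4$, satisfiability is in EXPSPACE.*

*Proof.* Suppose that Spoiler wins. The *rank* of a profile from which he wins is the least $r$ such that he can force a win within $r$ further active nodes. It is finite by König's lemma. Let him follow a strategy realizing the current rank, switching strategies whenever the rank drops. The rank then never increases, and it drops at each active node. By Lemma 11, he wins within $M$ active nodes.

He wins within $r$ further active nodes from a position not yet won iff the following holds. Through inactive nodes, where Builder has no choice, he can reach the parent of an active node at which every choice either is incoherent or lets him win within $r-1$.

Reachability among profiles takes exponential space by Savitch's theorem. The recursion has depth $M$ and uses exponential space at each level. ∎

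## 4 Complexity Jumps

The following logics have $F=\emptyset$ and any schematic, axiomatically appropriate constant specification in P.

| | Agents | $D$ | $C$ | $V$ |
|---|---|---|---|---|
| $\mathcal J_3$ | $a,g,m$ | $a$ | $(g,a)$ | $(g,g),(a,m),(m,a)$ |
| $\mathcal J_4$ | $a,b,g,m$ | $a,b$ | $(g,a),(g,b)$ | $(g,g),(a,m),(m,a),(m,b)$ |
| $\mathcal J_5$ | $a,b,g,m,m'$ | $a,b$ | $(g,a),(g,b)$ | $(g,g),(a,m),(a,m'),(m,a),(m',b),(m,m'),(m',m)$ |

In each case $\Sigma=D$. Agent $g$ imposes a formula on all reachable worlds, as in [4]. Agents $m$ and $m'$ remember what $a$ had evidence for. We give each logic one or two *routes*, which are $V$-paths, each with a *window* $Y\subseteq\Sigma^*$:

- in $\mathcal J_3$ and $\mathcal J_4$, the route $(a,m)$ with window $\Sigma^*$;
- in $\mathcal J_5$, the route $(a,m,m')$ with window $a^*b^*$, and the route $(a,m',m)$ with window $b^*a^*$.

A *record* is a pair of an address $\alpha\in\{0,1\}^N$ and a value $\beta\in\{0,1\}$. Records $(\alpha,0)$ at a node $u_0$ and $(\alpha,1)$ at a node $u_1$ *clash at* $u$ if $u\in u_0Y\cap u_1Y$ for some window $Y$. We first construct a formula that detects clashes.

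We use Internalization ([5]; [3, Lemma 1]): if $\vdash\psi$, then for each $i$ there is a variable-free term $c$ such that $\vdash c{:}_i\psi'$ for every substitution instance $\psi'$ of $\psi$. The term is read off a tree-like proof of $\psi$. All proofs needed below can be produced in polynomial time.

Take propositional variables $r_0,\dots,r_N$ and $q_\ell,p_{\ell,0},p_{\ell,1}$ for $\ell\in[N]$, and justification variables $\xi,\xi_0,\xi_1$. Put
$$\chi^0_\ell=r_{\ell-1}\to q_\ell,\qquad \chi^1_\ell=q_\ell\to r_\ell,\qquad \Psi_0^\beta=\bigwedge_\ell\chi_\ell^\beta,\qquad \kappa_0=r_0\to r_N.$$
Write $[\alpha]$ for the substitution of $p_{\ell,\alpha_\ell}$ for each $q_\ell$. A record is expressed by
$$Rec(\alpha,\beta)=\bigwedge_\ell \xi_\beta{:}_a\,\chi_\ell^\beta[\alpha].$$
Internalizing $N$-fold conjunction introduction gives terms $s_\beta=c\cdot\xi_\beta\cdots\xi_\beta$, independent of $\alpha$, with $\vdash Rec(\alpha,\beta)\to s_\beta{:}_a\Psi_0^\beta[\alpha]$.

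Fix a route $(i_0,\dots,i_k)$. The formula $\Psi_h^0\to(\Psi_h^1\to\kappa_h)$ is a tautology for $h=0$. Given its provability for some $h\le k$, let $c_h$ internalize it for agent $i_h$, and put
$$\Psi_{h+1}^\beta={!^h}s_\beta:_{i_h}\Psi_h^\beta,\qquad \kappa_{h+1}=[c_h\cdot{!^h}s_0\cdot{!^h}s_1]:_{i_h}\kappa_h .$$
Application gives its provability for $h+1$. Let $Clash$ be the disjunction of the formulas $\kappa_{k+1}$ over the routes. It does not contain any $q_\ell$.

**Lemma 13.** *Assign at most one record to each node of $\Sigma^*$.*

1. *Let $w_u$ be worlds of a model such that $w_uR_xw_{ux}$ for all letters $x$, and each $w_u$ satisfies the formula of the record of $u$, if any. If two records clash at $u$, then $Clash$ holds at $w_u$.*
2. *If no records clash, there is a model on $\Sigma^*$ in which each node satisfies the formula of its record and $Clash$ fails everywhere. In it, $\xi{:}_x\psi$ says that $\psi$ holds at the $x$-child, and $\xi{:}_g\psi$ says that $\psi$ holds at all proper descendants. Variables other than the $p_{\ell,\gamma}$ and $r_\ell$ may be given any values.*

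*Proof.* 1. If $iVx$, then a true formula $t{:}_i\psi$ remains true along $R_x$. Verification also gives $\Psi_h^\beta[\alpha]\to\Psi_{h+1}^\beta[\alpha]$ for $1\le h\le k$. Following the window from $u_\beta$, we find that $\Psi_{k+1}^\beta[\alpha]$ holds at $w_u$, for both values of $\beta$. So $\kappa_{k+1}$ holds there.

2\. Let $R_x$ be the $x$-child relation and $R_g$ the proper descendant relation. Let $R_m$ and $R_{m'}$ be empty. Make all $p_{\ell,\gamma}$ and $r_\ell$ true everywhere. Take the least evidence sets that satisfy the conditions of Section 2.2, support the assigned records, and make $\xi$ evidence for everything. Only the failure of $Clash$ needs proof.

The *erasure* of a formula deletes all operators $t{:}_i$. Axioms erase to tautologies, so a variable-free term is evidence only for formulas whose erasures are tautologies.

Agent $a$ has no outgoing $C$-edge, and its evidence is not carried to other worlds, because $R_m$ and $R_{m'}$ are empty. So $s_\beta$ is evidence only for agent $a$, only at a node with a record $(\alpha,\beta)$, and only for formulas whose erasures follow from $\Psi_0^\beta[\alpha]$.

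Evidence with the term $!s_\beta$ therefore arises only for $m$ or $m'$, by Verification at such a node. It then travels along $Q_m$ or $Q_{m'}$, respectively. In $\mathcal J_5$ these languages are $a^*$ and $b^*$, and evidence of $m$ or $m'$ with the term $!!s_\beta$ arises only by Verification from the other one.

Consequently, if $!^ks_\beta$ is evidence for $i_k$ at $u$, the erasure of the justified formula follows from $\Psi^\beta_0[\alpha]$, for a single record $(\alpha,\beta)$ at some $u_\beta$ with $u\in u_\beta Y$.

Suppose that $\kappa_{k+1}$ holds at $u$. Its evidence comes from two Applications, whose premises are also available at $u$. Hence $r_0\to r_N$ follows propositionally from $\Psi_0^0[\alpha]\wedge\Psi_0^1[\alpha']$ for two such records. As there is no clash, $\alpha_\ell\ne\alpha'_\ell$ for some $\ell$. Make true exactly the $r_j$ and $p_{j,\gamma}$ with $j<\ell$, and $p_{\ell,\alpha_\ell}$. This satisfies both premises and falsifies $r_0\to r_N$, a contradiction. ∎

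A *program* has polynomially many memory bits $\bar z$, some of which specify whether a record is made, and which one. It has an initial condition $Init$, and a propositional condition $Step$ relating $\bar z$ to the memories $\bar z^x$ of the children. With auxiliary variables, $Step$ can express any polynomial-time test. A *run* assigns memories to the nodes of $\Sigma^*$ according to these conditions.

Let $\psi$ be the conjunction of $Step$, $\neg Clash$, and the following formulas:

- $(z^x\to\xi{:}_xz)\wedge(\neg z^x\to\xi{:}_x\neg z)$, for each bit $z$ and letter $x$;
- $\delta_{\ell,\gamma,\beta}\to\xi_\beta{:}_a\,\chi_\ell^\beta[p_{\ell,\gamma}/q_\ell]$, where $\delta_{\ell,\gamma,\beta}$ says that a record is made with value $\beta$ and with $\ell$-th address bit $\gamma$.

By Lemma 13, the polynomial-size formula
$$Init\wedge\psi\wedge\xi{:}_g\psi\tag{3}$$
is satisfiable iff the program has a run without clashes.

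**Theorem 14.** *Satisfiability is NEXP-complete for $\mathcal J_3$, EXPSPACE-complete for $\mathcal J_4$, and 2EXP-complete for $\mathcal J_5$.*

*Proof.* The upper bounds are Theorem 10, Theorem 12 and Corollary 6. By [6], EXPSPACE is alternating exponential time and 2EXP is alternating exponential space. So we simulate a nondeterministic exponential-time machine in $\mathcal J_3$, an alternating exponential-time machine in $\mathcal J_4$, and an alternating exponential-space machine in $\mathcal J_5$.

We may assume that all computations halt, that the initial configuration is existential, and that each non-halting configuration has a first and a second successor. Encode configurations as bit strings of one exponential length. A finite automaton that reads a configuration and another string in parallel can check that the latter is a specified successor, and can determine its state.

The program works in rounds. Round $t$ runs through all positions $\pi$. For each one, it guesses bit $\pi$ of configuration $t$ and records it at address $(t,\pi)$. At the next node it does the same for configuration $t+1$ and address $(t+1,\pi)$. The guessed bits are fed to the automaton. Round $0$ also checks the initial configuration. The time in an address is written in binary for $\mathcal J_3$ and $\mathcal J_4$, and modulo $4$ for $\mathcal J_5$.

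If a check fails or the new configuration rejects, no step is possible. If it accepts, the program *stops*: it makes no more records below that node.

In $\mathcal J_3$, all rounds follow the letter $a$, and each round guesses which successor it uses. In the other two logics, round $t$ follows the letter $y_t$, which is $a$ for even $t$ and $b$ for odd $t$. Let $u$ be its last node. If the new configuration is existential, the next round starts at $uy_{t+1}$ with a guessed successor. If it is universal, the next round starts at $uy_{t+1}$ with the first successor, and also at $uy_ty_{t+1}$ with the second. The program stops at all unused children.

Suppose that a run has no clash. The word from a node of round $t$ to a node of round $t+1$ on the same branch lies in a window. So the two rounds agree on configuration $t+1$. The run thus describes a strategy for the machine that never reaches a rejecting configuration, and the machine accepts.

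Conversely, let the run follow an accepting strategy. Clashing records would lie on one branch. In $\mathcal J_3$ and $\mathcal J_4$, an address has only one value on a branch. In $\mathcal J_5$, a word of a window has at most two blocks, so clashing records would lie within three consecutive rounds. These rounds use four consecutive times, which are distinct modulo $4$. So there is no clash. ∎

Finally, the failure of the small model property needs no assumption from complexity theory.

**Proposition 15.** *For each $N$ there is a $\mathcal J_4$-satisfiable formula of size polynomial in $N$, all of whose models have at least $2^{2^N}$ worlds.*

*Proof.* Consider the program that counts through the addresses $\alpha$, records $(\alpha,0)$ at the $a$-child and $(\alpha,1)$ at the $b$-child, and stops after the last address. Each branch uses each address once, so formula (3) is satisfiable.

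In any model of (3), choose worlds $w_u$ with $w_uR_xw_{ux}$, starting from a world where (3) holds. Let $u\ne u'$ have length $2^N$. They differ at some address $\alpha$. By the proof of Lemma 13(1), one of $w_u,w_{u'}$ satisfies $\Psi_2^0[\alpha]$ and the other satisfies $\Psi_2^1[\alpha]$. If the two worlds were equal, $Clash$ would hold there, contrary to (3). So these $2^{2^N}$ worlds are distinct. ∎
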